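# Limits of Transfer Learning in Large-scale Gaussian Graphical Models under Operator Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a sparse precision matrix from $n$ target and $N\ge n$ auxiliary observations is considered in the model of Li, Cai and Li. All spectra are bounded, the target has at most $s$ nonzero entries per column, and the divergence matrices have row and column $\ell_1$-norms at most $h$. Each auxiliary precision matrix is then within $O(h)$ of the target in spectral norm, which suggests an error of order $s\sqrt{\log p/N}+h$. This rate is shown to be unattainable in general. Let $\lambda=\sqrt{\log p/n}$, and suppose that $C\log p\le s\le n$, that $N$ is at most polynomial in $s$, and that $p\ge N^{10}$. For $s^{1/4}(\log p)^{3/4}\lambda\le h\le s\lambda$, the minimax spectral error is
$$\min\big\{1,\ s\sqrt{\log p/N}+(sh^2\lambda)^{1/3}\big\}$$
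up to a factor $\log p$. The second term can exceed $h$ by a factor of nearly $s^{1/4}$, although error $O(h)$ is attainable once $N\gtrsim p/h^2$. For $C\le s\le\sqrt p\wedge(cn/\log p)$, the minimax rate in column-wise $\ell_1$-norm is also found, up to constants.

*Keywords:* Inverse covariance matrix, minimax lower bound, spectral norm, expander graph, sample compression.

## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence in the zeros of a precision matrix. Discriminant analysis, whitening and eigenvector estimation use this matrix as an operator, and so call for guarantees in spectral norm. For a single study the theory is well developed. Under standard conditions, a well-conditioned precision matrix with $s$-sparse columns has minimax rate $s\sqrt{\log p/n}$ in both the spectral and the column-wise $\ell_1$-norm (Cai, Liu and Zhou, 2016). Cai and Zhou (2012) and Rigollet and Tsybakov (2012) treat covariance matrices.

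Li, Cai and Li (2020) introduce transfer learning for GGMs. They measure similarity by a divergence matrix and do not require the auxiliary graphs to be sparse. They obtain rates in Frobenius norm, in column-wise $\ell_2$-norm and for single entries, and they name the lack of a fast column-wise $\ell_1$ rate as the main difficulty in their inference theory. Later work covers semiparametric models (He et al., 2022), tensor data (Ren, Zhen and Wang, 2022), shared entries (Zhao, Ma and Kolar, 2024) and edge-specific similarity (Yang, Zhu and Ren, 2027). We know of no minimax result under either operator norm for the divergence matrix model.

Lower bounds in this literature usually combine two subproblems. In the first, the auxiliary laws equal the target law. In the second, they are known. In spectral norm these two can give no more than $s\sqrt{\log p/N}+h$. We show that the full problem is harder than both by a polynomial factor.

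### 1.1 Model set-up

We observe $n$ draws from $\mathcal N_p(0,\Sigma)$ and, for $k\le K$, $n_k$ draws from $\mathcal N_p(0,\Sigma^{(k)})$, all independent. Write $\Omega=\Sigma^{-1}$, $\Omega^{(k)}=(\Sigma^{(k)})^{-1}$ and $N=\sum_kn_k$. The divergence matrices are $\Delta^{(k)}=\Omega\Sigma^{(k)}-I$.

Let $\|A\|_{L_1}$ be the largest $\ell_1$-norm of a column of $A$, and fix $M>1$. The class $\mathbb G(s,h)$ consists of the models in which all precision matrices have spectrum in $[1/M,M]$, each column of $\Omega$ has at most $s$ nonzero entries, and
$$\|\Delta^{(k)}\|_{L_1}+\|\Delta^{(k)\top}\|_{L_1}\le h\quad\text{for all }k.$$
This is the main case, $q=1$, of Li, Cai and Li, with every study informative.

Let $r_2$ be the infimum of the $t$ for which some estimator satisfies $\sup_{\mathbb G(s,h)}\mathbb P(\|\widehat\Omega-\Omega\|_2>t)\le1/8$. Define $r_1$ in the same way with $\|\cdot\|_{L_1}$. Throughout, $3\le n\le p$, $N\ge n$, and
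$$\lambda=\sqrt{\log p/n},\qquad\mu=\sqrt{\log p/N},\qquad\delta=h\wedge\lambda,\qquad\theta=(sh^2\lambda)^{1/3}.$$

### 1.2 Our contributions

Our main result is a lower bound on $r_2$ that contains the term $\theta$ (Theorem 3.1). Theorem 2.1 gives an estimator that matches it up to a logarithm, and Theorem 3.2 determines $r_1$.

Let $\zeta=h/(s\lambda)\le1$ and suppose that $s\mu$ is negligible. The table gives the factor by which transfer multiplies the single-study rate $s\lambda$.

| Loss | Restrictions | Factor |
|---|---|---|
| Column-wise $\ell_1$ | $h\ge\lambda$; conditions of Theorem 3.2 | $\zeta^{1/2}$ |
| Spectral | $N\le p^{1/10}$; conditions of Corollary 3.1 | $\zeta^{2/3}$, up to $\log p$ |
| Spectral | $N\gtrsim p/h^2$ | $O(\zeta)$ |

The last row is elementary. Together with the second, it shows that the spectral rate cannot be written with $p$ entering only through $\log p$.

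### 1.3 Organization and notation

Section 2 presents the estimator and Section 3 the minimax rates. Section 4 lists what remains open. Proofs are in the Appendix.

We write $A_j$ and $A_{j\cdot}$ for columns and rows, $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norm $\|A\|_\diamond=\|A\|_{L_1}\vee\|A^\top\|_{L_1}$ is submultiplicative and dominates $\|A\|_2$. Constants $c,C$ depend only on $M$, and also on $r$ where Theorem 3.1 is involved.

## 2 GGM estimation in spectral norm

### 2.1 Rationale

The column-wise $\ell_2$ rate of Li, Cai and Li is
$$\rho=\sqrt s\,\mu+\sqrt{h\delta}.$$
Treating the columns separately gives spectral error $\sqrt s\,\rho$. To do better we use symmetry. Given the auxiliary data, every row and every column of $\Omega$ lies in a set of small entropy. A row can therefore be roughly recovered from a few of its entries, and a whole submatrix from a few of its columns. This leaves few enough directions of error to test them all on the target data.

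The argument is a form of sample compression (Littlestone and Warmuth, 1986), combined with estimation by testing (Birgé, 2006).

### 2.2 The algorithm

Let $\widehat\Sigma^{\mathcal A}$ be the pooled auxiliary sample covariance. Let $\widehat\Sigma$ and $\widetilde\Sigma$ be the sample covariances of the two halves of the target data. Put
$$\mathcal B=\{x:\|x\|_2\le1,\ \|x\|_1\le\sqrt{2s}\},\qquad\|A\|_{\mathcal B}=\sup_{x,y\in\mathcal B}x^\top Ay,$$
$$\epsilon_*=\sqrt s\,\mu+\lambda+\theta^2/\sqrt s,\qquad\chi(\epsilon)=C_3(1+h^2/\epsilon^2)\log p.$$
Let $\phi_a$ be entrywise clipping to $[-a,a]$, and let $\mathbb D$ be the set of powers of two in $[1/(2p),2Mp]$. The constants $C_1,\dots,C_4$ are large, $c_1=2^{-9}$, and $c_2$ is small. If a step is infeasible, the output is $I$.

**Step 1.** Let $\mathcal F$ be the set of symmetric $\Omega'$ with $s$-sparse columns and spectrum in $[1/M,M]$ such that
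$$\|\Omega'\widehat\Sigma^{\mathcal A}-I-\Delta'\|_{\mathcal B}\le C_1\sqrt s\,\mu\quad\text{for some }\Delta'\text{ with }\|\Delta'\|_\diamond\le h.$$
Let $\mathcal S_j(\epsilon)$ be a smallest Euclidean $\epsilon$-net of $\{\Omega'_j:\Omega'\in\mathcal F\}$ contained in that set. Put $\mathcal S(\epsilon)=\bigcup_j\{\omega-\omega':\omega,\omega'\in\mathcal S_j(\epsilon)\}$.

**Step 2.** If $h\le\lambda$, let $\check\Omega$ be any member of $\mathcal F$. Otherwise let $\hat\omega_j$ minimize $\frac12\omega^\top\widehat\Sigma\omega-\omega^\top e_j$ over $\mathcal S_j(C_2\rho)$, and let $\check\Omega$ minimize $\max_j\|\Omega'_j-\hat\omega_j\|_2$ over $\mathcal F$. Form the debiased matrix
$$Y=2\check\Omega-\check\Omega\widetilde\Sigma\check\Omega,$$
as in Janková and van de Geer (2015) and Li, Cai and Li.

**Step 3.** A *code* consists of:

- sets $U$ and $V_0\subseteq V$ of coordinates, with $|U|\ge|V|\ge1$;
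- numbers $a,\xi\in\mathbb D$ such that $\epsilon_1=c_1\xi/\sqrt{|U|}\ge C_2\sqrt s\,\mu$;
- vectors $y^j\in\mathcal S(\epsilon_2)$ for $j\in V_0$, where $\epsilon_2=c_1\xi/\sqrt{|V|}$.

For $i\in U$, let $\hat z^i$ minimize $\sum_{j\in V_0}\{\phi_a(z_j)-\phi_a(y^j_i)\}^2$ over $z\in\mathcal S(\epsilon_1)$. The *test matrix* $T$ of the code equals $\phi_a(\hat z^i_j)$ on $U\times V$ and zero elsewhere. Its rows are $2s$-sparse. The *length* of the code is $\ell=C_4|U|\log p+|V_0|\chi(\epsilon_2)$, and the code is *short* if
$$\ell/n+|U|\epsilon_*^2\le c_2\|T\|_F^2.$$

**Step 4.** Let $T^\flat$ be $T$ with its singular values capped at $8M^3$. Output any $\widehat\Omega\in\mathcal F$ such that
$$|\langle T^\flat,Y-\widehat\Omega\rangle|\le\|T\|_F^2/8\quad\text{for every short code.}$$

### 2.3 Convergence rate

**Theorem 2.1 (Upper bound in spectral norm).** *There is an estimator, depending on $s$, $h$ and $M$, such that for every model in $\mathbb G(s,h)$, with probability at least $1-p^{-2}$,*
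$$\|\widehat\Omega-\Omega\|_2\le C\big\{\theta(\log p)^{1/6}+(s\mu+\sqrt s\,\lambda+\theta^2)\log p\big\}.$$

Apart from two simple cases treated in the proof, this is the estimator of Section 2.2. It is not computationally efficient. Its purpose is to show that the lower bound below has the right exponent.

## 3 Minimax optimal rates

### 3.1 Optimal rates under spectral norm

**Theorem 3.1 (Lower bound in spectral norm).** *Fix $r\ge1$. Suppose that $C\log p\le s\le n\le N\le s^r$ for a large enough $C$, and that $p\ge N^{10}$. Then*
$$r_2\ge c\,(s\mu\wedge1)+c\min\big\{\theta,\ h(s/\log p)^{1/4},\ s\lambda,\ 1\big\}.$$

The construction uses the adjacency matrix of an $m$-regular expander, divided by $\sqrt m$. This matrix is sparse and has norm $\sqrt m$. Subtracting a constant matrix with tiny entries reduces its norm to at most 2. We perturb the target through the sparse matrix, and arrange that the target and auxiliary models differ through the centered one. The auxiliary data then see only the tiny constant part, which carries the large singular value but is too diffuse to detect.

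**Corollary 3.1.** *Assume the conditions of Theorem 3.1 and $s^{1/4}(\log p)^{3/4}\lambda\le h\le s\lambda$. Let $\psi=(s\mu+\theta)\wedge1$. Then*
$$c\,\psi\le r_2\le C\psi\log p.$$

Indeed, in this range $\sqrt s\,\lambda\le\theta\le h(s/\log p)^{1/4}\wedge s\lambda$, and $r_2\le M$ always.

**Remark 3.1 (Consistency).** Let $s\asymp n^{\alpha}$ and $h=n^{-\alpha'}$, with $0<\alpha<1$ and $\alpha'>0$. Let $N$ and $p$ be fixed powers of $n$ with $s\mu\to0$ and $p\ge N^{10}$. Theorems 2.1 and 3.1 give
$$r_2\to0\quad\text{if and only if}\quad\alpha<\tfrac12+2\alpha'.$$
When $h$ tends to zero slowly, the single-study requirement $s^2\lesssim n$ therefore hardly improves.

**Remark 3.2 (Role of the dimension).** Let $\Sigma^{\mathcal A}=\mathbb E\widehat\Sigma^{\mathcal A}$. Then $\|\Omega-(\Sigma^{\mathcal A})^{-1}\|_2\le Mh$, so inverting $\widehat\Sigma^{\mathcal A}$ gives $r_2\le C(h+\sqrt{p/N})$. Take $s\asymp n^{9/10}$, $h=n^{-1/5}$ and $N=n^3$. For $p=n$ we have $r_2\le Cn^{-1/5}$. For $p=n^{30}$ no estimator is consistent, although $s\mu+h\asymp n^{-1/5}$ in both cases.

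### 3.2 Optimal rates under column-wise $\ell_1$-norm

**Theorem 3.2.** *If $C\le s\le\sqrt p$ and $s\log p\le cn$, then*
$$r_1\asymp s\mu+\big(\sqrt{sh\delta}\wedge s\lambda\big).$$
*The second term remains a lower bound when the auxiliary laws are known.*

Thus the slow $\ell_1$ convergence noted by Li, Cai and Li is a property of their model. In the worst case, no estimator improves on $\sqrt s$ times the column-wise $\ell_2$ rate.

## 4 Discussion

The extra term in Theorem 3.1 arises because the auxiliary graph may be dense. With one auxiliary study whose precision matrix is also $s$-sparse, estimating that matrix gives error $O(s\mu+h)$.

Several questions remain open. The spectral bounds differ by at most a factor $\log p$ in the range of Corollary 3.1, but they need not match for smaller $h$. We have not determined the rate for $p^{1/10}<N<p/h^2$, and the exponent $1/10$ is not optimized. We do not treat $q<1$. We also do not know whether the rate $\theta$ is attainable in polynomial time.

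## Appendix A. Proof of Theorem 2.1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. Let $\widehat S$ be the sample covariance of $\nu$ independent centered Gaussian vectors whose covariances have norm at most $M$. For any fixed $T$, with probability at least $1-2e^{-t}$,
$$|\langle T,\widehat S-\mathbb E\widehat S\rangle|\le C\big(\|T\|_F\sqrt{t/\nu}+\|T\|_2\,t/\nu\big).\tag{A.1}$$
Let $\Delta=\Omega\Sigma^{\mathcal A}-I$. By convexity, $\|\Delta\|_\diamond\le h$.

### A.1 Three useful lemmas

**Lemma A.1.** *Suppose that $\rho\le c$. With probability at least $1-2p^{-4}$ over the data used in Steps 1 and 2, the following hold:*

1. *$\Omega\in\mathcal F$ and $\|\widehat\Sigma^{\mathcal A}-\Sigma^{\mathcal A}\|_{\mathcal B}\le C_1\sqrt s\,\mu$.*
2. *$\log|\mathcal S(\epsilon)|\le\chi(\epsilon)$ for all $\epsilon\ge C_2\sqrt s\,\mu$.*
3. *$\check D=\check\Omega-\Omega$ satisfies $\max_j\|\check D_j\|_2\le C\rho$, and hence $\|\check D\|_2\le\|\check D\|_{L_1}\le C\sqrt s\,\rho$.*

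**Lemma A.2.** *Suppose that $s\mu$, $\sqrt s\,\lambda$ and $\theta$ are at most $c$, and that $h\le\theta$. On the event of Lemma A.1, $|x^\top\check D\Sigma\check D_i|\le C\epsilon_*$ for all $x\in\mathcal B$ and all $i$.*

For a matrix $D$ and sets with $u=|U|\ge w=|V|\ge1$, let $X_a$ equal $\phi_a(D)$ on $U\times V$ and zero elsewhere. Put
$$x_a=\|X_a\|_F,\qquad g(a)=u\epsilon_*^2+\sqrt{uw}\;h\sqrt{a\lambda}\,(\log p)^{1/4}.$$

**Lemma A.3 (Compression).** *On the event of Lemma A.1, the following holds for a large constant $C_5$. If $D$ is a difference of two members of $\mathcal F$, $a\in\mathbb D$ and $x_a^2\ge C_5g(a)$, then some short code with these $U,V,a$ satisfies $\|T-X_a\|_F\le x_a/32$.*

### A.2 Proof of the theorem

If one of $s\mu$, $\sqrt s\,\lambda$, $\theta$ exceeds a small constant, take $\widehat\Omega=I$. Otherwise, if $h\ge s\lambda$, apply Lemma A.1 with $h=0$ and with the target sample in place of the auxiliary one. The error is then at most $Cs\lambda\le C\theta$. In the remaining case $h\le\theta$ and $\rho$ is small, so all three lemmas apply. We condition on the event of Lemma A.1.

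*(i) The truth is feasible in Step 4.* Expanding $Y$ gives
$$Y-\Omega=-\check D\Sigma\check D-\check\Omega(\widetilde\Sigma-\Sigma)\check\Omega.$$
For given $|U|=u$ there are at most $p^{Cu}$ choices of $(U,V,V_0,a,\xi)$. By Lemma A.1(2), the sum of $e^{-\ell}$ over all codes is at most $p^{-5}$ when $C_4$ is large.

The codes and $\check\Omega$ do not depend on $\widetilde\Sigma$. Apply (A.1) to $\check\Omega T^\flat\check\Omega$ with $t=\ell$. With probability at least $1-2p^{-5}$, every short code satisfies
$$|\langle T^\flat,\check\Omega(\widetilde\Sigma-\Sigma)\check\Omega\rangle|\le C\big(\|T\|_F\sqrt{\ell/n}+\ell/n\big)\le C\sqrt{c_2}\,\|T\|_F^2.$$
Lemma A.2, applied to each row of $T$, gives
$$|\langle T,\check D\Sigma\check D\rangle|\le C\epsilon_*\sqrt{|U|}\,\|T\|_F\le C\sqrt{c_2}\,\|T\|_F^2.$$
Since $(t-8M^3)_+\le t^2/(32M^3)$, the nuclear norm of $T-T^\flat$ is at most $\|T\|_F^2/(32M^3)$. Also $\|\check D\Sigma\check D\|_2\le M^3$. Hence $\Omega$ is feasible when $c_2$ is small.

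It follows that $D=\widehat\Omega-\Omega$, which has $\|D\|_2\le M$, satisfies
$$|\langle T,D\rangle|\le\tfrac9{32}\|T\|_F^2\quad\text{for every short code.}\tag{A.2}$$

*(ii) For this $D$, we have $x_a^2<C_5g(a)$ for all $U,V$ and all $a\in\mathbb D$.* Suppose this fails for some $U,V$. Choose $a\in\mathbb D$ to maximize $x_a^2/g(a)$, and take $T$ from Lemma A.3. For every power of two $a'\ge a$,
$$x_{a'}^2\le x_a^2\sqrt{a'/a}.$$
Within $\mathbb D$ this follows from maximality. It persists beyond $\mathbb D$ because $|D_{ij}|\le M$.

At most $x_{a'}^2/a'^2$ entries in $U\times V$ have $|D_{ij}|\ge a'$, and the entries of $T-X_a$ are bounded by $2a$. Splitting $D$ at the level $2^{12}a$ and summing over powers of two gives
$$|\langle T-X_a,D\rangle|\le\frac{x_a}{32}\,x_{2^{12}a}+2a\sum_{a'\ge2^{12}a}\frac{x_{a'}^2}{a'}\le\Big(\frac14+\frac7{64}\Big)x_a^2.$$
As $\langle X_a,D\rangle\ge x_a^2$, we get $\langle T,D\rangle\ge x_a^2/2$. Since $\|T\|_F\le33x_a/32$, this contradicts (A.2).

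*(iii) From submatrices to the spectral norm.* By sparsity and (ii), at most $\min\{2sw,\ C_5g(a)/a^2\}$ entries in $U\times V$ have $|D_{ij}|\ge a$. Entries below $\min\mathbb D$ sum in absolute value to at most $2sw/p\le2w\sqrt s\,\lambda$. For sums over powers of two,
$$\sum_a\min(Aa,B/a)\le C\sqrt{AB},\qquad\sum_a\min(Aa,B/\sqrt a)\le CA^{1/3}B^{2/3}.$$
Therefore
$$\sum_{U\times V}|D_{ij}|\le C\sqrt{uw}\,\big\{\sqrt s\,\epsilon_*+(w/u)^{1/6}\theta(\log p)^{1/6}\big\}.$$

We finish with a dyadic argument in the spirit of Bilu and Linial (2006). Sort the coordinates of a unit vector $z$ by decreasing magnitude. Let $U_l$ contain those of ranks $2^l$ to $2^{l+1}-1$, and put $t_l=2^{l/2}\max_{U_l}|z_i|$. Then $\sum_lt_l^2\le3$, and there are $O(\log p)$ blocks. Since $D$ is symmetric,
$$|z^\top Dz|\le C\sum_{l,l'}t_lt_{l'}\big\{\sqrt s\,\epsilon_*+2^{-|l-l'|/6}\theta(\log p)^{1/6}\big\}\le C\big\{\sqrt s\,\epsilon_*\log p+\theta(\log p)^{1/6}\big\}.\qquad\square$$

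### A.3 Proofs of the lemmas

*Proof of Lemma A.1.* The set $\mathcal B$ lies in twice the convex hull of the $2s$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1). Apply (A.1) over $1/4$-nets of the unit spheres on each pair of supports. With probability at least $1-p^{-4}$, both $\widehat\Sigma^{\mathcal A}-\Sigma^{\mathcal A}$ and $\Omega(\widehat\Sigma^{\mathcal A}-\Sigma^{\mathcal A})$ have $\mathcal B$-norm at most $C_1\sqrt s\,\mu$. This proves (1), with $\Delta'=\Delta$.

Let $D$ be a difference of two members of $\mathcal F$, and $\Gamma$ the difference of their matrices $\Delta'$. Then
$$\|D\widehat\Sigma^{\mathcal A}-\Gamma\|_{\mathcal B}\le2C_1\sqrt s\,\mu,\qquad\|\Gamma\|_\diamond\le2h.\tag{A.3}$$
Test this with $e_j$ and $D_j/\|D_j\|_2$. Part (1) gives $D_j^\top\widehat\Sigma^{\mathcal A}D_j\ge\|D_j\|_2^2/(2M)$, so
$$\|D_j\|_2\le C(\|\Gamma_{j\cdot}\|_2+\sqrt s\,\mu).\tag{A.4}$$
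By Maurey's lemma, the $\ell_1$-ball of radius $h$ is covered by $(2p+1)^{\lceil h^2/t^2\rceil}$ Euclidean balls of radius $t$. Take $t=c\epsilon$. By (A.4), members of $\mathcal F$ whose rows $\Delta'_{j\cdot}$ share a ball have $j$th columns within $\epsilon$ of each other. This proves (2).

If $h\le\lambda$, (A.4) also proves (3). Otherwise $\chi(C_2\rho)\le Cn\rho^2$. At $\omega=\Omega_j+x$, the objective of Step 2 exceeds its value at $\Omega_j$ by
$$\tfrac12x^\top\widehat\Sigma x+x^\top(\widehat\Sigma-\Sigma)\Omega_j.$$
Apply (A.1) with $t=Cn\rho^2$. With probability at least $1-p^{-4}$, this quantity is within $C\rho(\|x\|_2^2+\|x\|_2)$ of $\frac12x^\top\Sigma x$ for all $j$ and all net points. Comparison with the net point nearest to $\Omega_j$ gives $\|\hat\omega_j-\Omega_j\|_2\le C\rho$. Since $\Omega\in\mathcal F$, (3) follows. $\square$

*Proof of Lemma A.2.* We have $\Sigma=\Sigma^{\mathcal A}(I+\Delta)^{-1}$ and $\|(I+\Delta)^{-1}\|_\diamond\le2$. Thus $y=(I+\Delta)^{-1}\check D_i$ lies in $C\rho\mathcal B$. With $\Gamma$ as in (A.3),
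$$x^\top\check D\Sigma\check D_i=x^\top\Gamma y+x^\top(\check D\widehat\Sigma^{\mathcal A}-\Gamma)y+\sum_lx_l\check D_l^\top(\Sigma^{\mathcal A}-\widehat\Sigma^{\mathcal A})y.$$
The three terms are at most $Ch\rho$, $C\sqrt s\,\mu\rho$ and $Cs\mu\rho^2$ in absolute value. The last two are $O(\sqrt s\,\mu)$, because $\sqrt s\,\rho^2\le C$. For the first,
$$h\rho\le\sqrt s\,\mu+\sqrt{h\theta^3/s}\le\sqrt s\,\mu+\theta^2/\sqrt s.\qquad\square$$

*Proof of Lemma A.3.* Write $x=x_a$. Since $1/p\le x\le Mp$, there is $\xi\in\mathbb D$ with $x/2<\xi\le x$. For large $C_5$ we have $\epsilon_1\ge C_2\sqrt s\,\mu$.

Since $D$ is symmetric, each row $i\in U$ is within $2\epsilon_1$ of some $z^i\in\mathcal S(\epsilon_1)$. Each column $j\in V$ is within $2\epsilon_2$ of some $y^j\in\mathcal S(\epsilon_2)$. The $U\times V$ matrices $X^{\rm row}=(\phi_a(z^i_j))$ and $X^{\rm col}=(\phi_a(y^j_i))$ are both within $2c_1x$ of $X_a$ in Frobenius norm.

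Include each $j\in V$ in $V_0$ independently with probability
$$\pi=\min\{1,\ a^2u\chi(\epsilon_1)/(c_1x)^2\}.$$
Let $L_i(z,S)=\sum_{j\in S}\{\phi_a(z_j)-X^{\rm col}_{ij}\}^2$. Its terms lie in $[0,4a^2]$, and $1-e^{-t}\ge t/2$ on $[0,1]$. Hence
$$\mathbb E\exp\Big\{\frac{\pi L_i(z,V)/2-L_i(z,V_0)}{4a^2}\Big\}\le1.$$
Sum over $z\in\mathcal S(\epsilon_1)$, apply Jensen's inequality, and use $L_i(\hat z^i,V_0)\le L_i(z^i,V_0)$. This yields
$$\mathbb EL_i(\hat z^i,V)\le2L_i(z^i,V)+8a^2\chi(\epsilon_1)/\pi.$$
If $\pi<1$, summing over $i$ gives $\mathbb E\|T-X^{\rm col}\|_F^2\le40c_1^2x^2$. If $\pi=1$, the same bound follows directly from the definition of $\hat z^i$. By Markov's inequality, some $V_0$ has $|V_0|\le3\pi w$ and $\|T-X^{\rm col}\|_F^2\le120c_1^2x^2$. Then $\|T-X_a\|_F\le13c_1x\le x/32$.

It remains to bound the length. If $\epsilon_2\ge h$, then $|V_0|\chi(\epsilon_2)\le Cw\log p$. Otherwise $\epsilon_1\le\epsilon_2<h$, and
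$$|V_0|\chi(\epsilon_2)\le C\,\frac{a^2h^4u^2w^2(\log p)^2}{x^6}\le\frac{Cn\,g(a)^4}{x^6}\le\frac{Cnx^2}{C_5^4}.$$
Also $u\log p\le nu\epsilon_*^2\le nx^2/C_5$. So the code is short when $C_5$ is large. $\square$

## Appendix B. Proof of Theorem 3.1

Combining Assouad's method with randomly placed edges is due to Cai and Zhou (2012). Kelner et al. (2021) build precision matrices from expanders for a different purpose. The new ingredient here is the cell below.

### B.1 Constructing the parameter set

Let $\varepsilon=(1-1/M)/4$ and $\beta=\varepsilon/7$. A symmetric matrix within $2\varepsilon$ of $I$ has spectrum in $[1/M,M]\cap[1/2,3/2]$. Fix an integer $m$ with $3\le m\le\sqrt{s/(44\log p)}$. For a small constant $c_0$, put
$$\kappa=\Big\lfloor\frac s{22m^2}\Big\rfloor\ge\log p,\qquad a=c_0\min\Big\{\lambda,\ \frac h{\sqrt m\,\kappa},\ \frac1{m\kappa}\Big\}.$$
Let $b=\lceil s^{1/3}\rceil$, and let $J$ be the least integer with $v:=b^J\ge mN/n$. Then $1\le J\le\lceil3r\rceil$, so $\gamma=\beta^J$ is bounded below by a constant. Moreover
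$$v\kappa\le bm\kappa N/n\le2N^{4/3}.\tag{B.1}$$

*The cell.* Index $\mathbb R^v$ by $\{1,\dots,b\}^J$, and let $P_i$ average over the $i$th digit. Each $P_i$ is a doubly stochastic orthogonal projection with $b$ nonzero entries per row. Put $Q_0=I$ and $Q_i=P_iQ_{i-1}$. Then $Q_J=\Pi:=\mathbf 1\mathbf 1^\top/v$.

Theorem 1.1 of Marcus, Spielman and Srivastava (2015) provides a sum of $m$ permutation matrices of size $v$ whose nontrivial singular values are at most $2\sqrt{m-1}$. Let $W$ be this sum divided by $\sqrt m$. Then
$$W\Pi=\Pi W=\sqrt m\,\Pi,\qquad\|W(I-\Pi)\|_2\le2.$$

A cell has $J+2$ layers of size $v$, labelled $0,\dots,J,*$. On layers $0,\dots,J$, define $B$ by $(Bx)_0=x_0$ and $(Bx)_i=x_i-\beta P_ix_{i-1}$. Set
$$\Omega_0=\begin{pmatrix}B^\top B&Z^\top\\Z&I\end{pmatrix},\qquad Z=(Z_0,\dots,Z_{J-1},0),\qquad Z_i=\beta^{J-i}W(I-P_{i+1}).$$
As $\Pi(I-P_{i+1})=0$, we have $\|Z\|_2\le4\beta$. Also $\|B^\top B-I\|_2\le3\beta$, so $\|\Omega_0-I\|_2\le\varepsilon$. Each column of $\Omega_0$ has at most $(J+1)mb\le s/2$ nonzero entries, because $s$ is large.

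Define four matrices with $v$ columns by listing their layers:
$$Q=(Q_0;\beta Q_1;\dots;\beta^JQ_J;0),\qquad F=(I;0;\dots;0;\gamma W),$$
$$H=(0;\dots;0;\gamma\sqrt m\,\Pi),\qquad G=F-H.$$
The key identities are
$$\Omega_0Q=G,\qquad\Omega_0H=H.\tag{B.2}$$
For the first, $B$ maps the first $J+1$ layers of $Q$ to $(I;0;\dots;0)$, which $B^\top$ fixes. In layer $*$ the product telescopes:
$$\gamma W\sum_{i<J}(Q_i-Q_{i+1})=\gamma W(I-\Pi).$$
The second identity holds because $Z^\top\Pi=0$.

From the definitions and $v\ge mN/n$,
$$\|Q\|_\diamond\le2,\qquad\|F\|_\diamond,\|G\|_\diamond,\|H\|_\diamond\le\sqrt m,\qquad\|F_j\|_2,\|G_j\|_2\le2,\qquad\|H_j\|_2\le\sqrt{n/N}.\tag{B.3}$$

*The full model.* Take $L=\lfloor p/\{2(J+2)v\}\rfloor$ left cells and $L$ right cells. From now on $\Omega_0,Q,F,G,H$ denote the block-diagonal versions. On unused coordinates we pad $\Omega_0$ with the identity and the others with zero rows. Relations (B.2) and (B.3) still hold. Call the column indices of $F$ *ports*. Each side has $R=Lv\asymp p$ ports.

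Consider a multigraph of edges $(i,j)$ from left ports to right ports, each with a sign $\sigma$. Call it *admissible* if all degrees are at most $8\kappa$. Define
$$A=a\sum_{\rm edges}\sigma(e_ie_j^\top+e_je_i^\top),\qquad\Omega=\Omega_0+FAF^\top,\qquad\Omega^{(k)}=\Omega-GAG^\top\ \text{ for all }k.$$

### B.2 Two useful lemmas

**Lemma B.1.** *Every admissible multigraph gives a model in $\mathbb G(s,h)$.*

*Proof.* A column of $FAF^\top$ has at most $8\kappa m(m+1)\le s/2$ nonzero entries, so $\Omega$ has $s$-sparse columns. We have $\|A\|_\diamond\le8\kappa a$. Hence both $FAF^\top$ and $E=FAF^\top-GAG^\top$ have spectral norm at most $16c_0\le\varepsilon$, which gives the eigenvalue bounds.

By (B.2), $\Omega_0^{-1}E=(Q+H)AF^\top-QAG^\top$. By (B.3), its $\diamond$-norm is at most $Cm\kappa a\le1/2$. Therefore
$$\Sigma^{(k)}G=(\Omega_0+E)^{-1}\Omega_0Q=(I+\Omega_0^{-1}E)^{-1}Q$$
has $\diamond$-norm at most 4. Finally, $\Delta^{(k)}=GA(\Sigma^{(k)}G)^\top$, so $\|\Delta^{(k)}\|_\diamond\le32\sqrt m\,\kappa a\le h/2$. $\square$

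**Lemma B.2.** *Fix a signed multigraph with degrees at most $7\kappa$, and a left port $i$. Let $\bar{\mathbb P}_\sigma$ be the law of all the data after adding an edge of sign $\sigma$ from $i$ to a uniformly random right port. Then*
$$\operatorname{TV}(\bar{\mathbb P}_+,\bar{\mathbb P}_-)\le Cp^{0.01}N^{1/2}(m/p)^{1/4}.$$

*Proof.* Let $\mathbb P_0$ be the law without the new edge. Write $\Sigma_1,\Sigma_2$ for its target and auxiliary covariances, and $\nu_1=n$, $\nu_2=N$. After whitening, an edge to $j$ changes the two precision matrices by $\sigma S_{1j}$ and $\sigma S_{2j}$, where
$$S_{1j}=a\Sigma_1^{1/2}(F_iF_j^\top+F_jF_i^\top)\Sigma_1^{1/2},$$
$$S_{2j}=a\Sigma_2^{1/2}(F_iF_j^\top+F_jF_i^\top-G_iG_j^\top-G_jG_i^\top)\Sigma_2^{1/2}.$$
Since $F_iF_j^\top-G_iG_j^\top=H_iF_j^\top+G_iH_j^\top$, (B.3) gives
$$\nu_t\|S_{tj}\|_F^2\le Cna^2\le Cc_0^2\log p,\qquad t=1,2.\tag{B.4}$$

Let $\Lambda_{j\sigma}$ be the likelihood ratio with respect to $\mathbb P_0$. A Gaussian integral gives
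$$\Phi_{jj'}(\sigma,\sigma'):=\mathbb E_0\Lambda_{j\sigma}\Lambda_{j'\sigma'}=\prod_{t=1}^2\left\{\frac{\det(I+\sigma S_{tj})\det(I+\sigma'S_{tj'})}{\det(I+\sigma S_{tj}+\sigma'S_{tj'})}\right\}^{\nu_t/2}.$$
For symmetric $S$ with $\|S\|_2\le1/2$ we have $|\log\det(I+S)-\operatorname{tr}S|\le\|S\|_F^2$. The traces cancel, so (B.4) gives $\Phi_{jj'}\le p^{0.02}$ when $c_0$ is small.

Let $\eta_{jj'}$ be the maximum of $|x^\top\Sigma_ty|$ over $t=1,2$, $x\in\{F_j,G_j\}$ and $y\in\{F_i,G_i,F_{j'},G_{j'}\}$. By Sylvester's identity, each determinant above has the form $\det(I_6+\Xi\,\Psi^\top\Psi)$, where
$$\Psi=\Sigma_t^{1/2}(F_i,G_i,\sigma F_j,\sigma G_j,\sigma'F_{j'},\sigma'G_{j'})$$
and $\Xi$ has entries in $\{0,\pm a\}$ that do not depend on the signs. The entries of $\Psi^\top\Psi$ are bounded, and reversing $\sigma$ changes each by at most $2\eta_{jj'}$. This includes the case $j=j'$. The determinants are at least $1/2$, so their logarithms change by at most $C\eta_{jj'}$. Consequently
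$$|\Phi_{jj'}(+,\sigma')-\Phi_{jj'}(-,\sigma')|\le CNp^{0.02}\eta_{jj'}.$$

Since $\|F\|_2,\|G\|_2\le\sqrt m$, we have $\sum_j\eta_{jj'}^2\le Cm$ for each $j'$. By the Cauchy–Schwarz inequality,
$$4\operatorname{TV}^2\le\mathbb E_0\Big\{\frac1R\sum_j(\Lambda_{j+}-\Lambda_{j-})\Big\}^2\le CNp^{0.02}\sqrt{m/R}.\qquad\square$$

### B.3 Proof of the theorem

*The prior.* Give each left cell $l$ an independent uniform sign $\sigma_l$. Every port in that cell sends $\kappa$ edges of sign $\sigma_l$ to independent uniform right ports. Some degree exceeds $7\kappa$ with probability at most $R(e/7)^{7\kappa}\le p^{-5}$. If the multigraph is inadmissible, use $A=0$.

*The signs cannot be recovered.* To pass from $\sigma_l=+$ to $\sigma_l=-$, reverse the $v\kappa$ edges of cell $l$ one at a time. At each step, condition on all the other edges and apply Lemma B.2. By (B.1), $m\le\sqrt N$ and $p\ge N^{10}$, the total variation distance between the two conditional laws of the data is at most
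$$v\kappa\big\{Cp^{0.01}N^{1/2}(m/p)^{1/4}+p^{-5}\big\}\le CN^2p^{-0.24}\le1/5.$$
Any estimate of $\sigma_l$ is thus wrong with probability at least $2/5$. The fraction of wrong signs is then at least $1/5$ with probability at least $1/4$.

*Wrong signs force spectral error.* Let $z$ be the indicator of the $*$-layers of the right cells, so that $\|z\|_2^2=Lv$. The vector $F^\top z$ equals $\gamma\sqrt m$ on right ports and zero on left ports. For an admissible multigraph, $\Omega z$ is therefore constant on the $*$-layer of left cell $l$, with value $\sigma_l\tau$, where
$$\tau=\gamma^2m\kappa a\asymp\min\{s\lambda/m,\ h\sqrt m,\ 1\}.$$
Given any $\widehat\Omega$, estimate $\sigma_l$ by the sign of the sum of $\widehat\Omega z$ over that layer. Each wrong sign contributes at least $v\tau^2$ to $\|(\widehat\Omega-\Omega)z\|_2^2$. So $\|\widehat\Omega-\Omega\|_2\ge\tau/\sqrt5$ with probability at least $1/4-p^{-5}$, and $r_2\ge c\tau$.

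*Choice of $m$.* Take the allowed integer closest to $(s\lambda/h)^{2/3}$.

- If that number lies in the allowed range, then $\tau\asymp\theta\wedge1$.
- If it lies below the range, then $\tau\asymp s\lambda\wedge1$.
- If it lies above the range, then $\tau\asymp h(s/\log p)^{1/4}\wedge1$.

This proves the second term of the theorem.

*The first term.* Repeat the argument with one-coordinate cells, taking $m=v=1$, $\Omega_0=F=1$ and $G=0$ in each cell. Let $\kappa=\lfloor s/9\rfloor$ and $a=c_0(\mu\wedge1/s)$. Then $\Omega=\Omega^{(k)}=I+A$ defines a model in $\mathbb G(s,0)$. In place of (B.4) we have $\nu_t\|S_{tj}\|_F^2\le CNa^2\le Cc_0^2\log p$, so Lemma B.2 still holds. With $z$ the indicator of the right ports, $\tau=\kappa a\asymp s\mu\wedge1$. $\square$

## Appendix C. Proof of Theorem 3.2

*Upper bound.* If $h\le s\lambda$, then $\rho$ is small and Lemma A.1(3) gives error $C(s\mu+\sqrt{sh\delta})$. If $h>s\lambda$, the same lemma with $h=0$, applied to the target sample, gives $Cs\lambda$.

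*Lower bound.* Let $\varepsilon$ be as in Appendix B. For a small constant $c_0$, put
$$d=1\vee\lfloor(h/\lambda)\wedge(s/4)\rfloor,\qquad m=\lfloor s/(4d)\rfloor,\qquad t=c_0\delta.$$
Form $L+1=\lfloor p/(m+1)\rfloor$ disjoint stars, labelled $0,\dots,L$. Let $f_i$ be the coordinate vector of the center of star $i$. Let $w_i$ equal $m^{-1/2}$ on its $m$ leaves and zero elsewhere. Set
$$Z_i=(f_i,w_i),\qquad B=\begin{pmatrix}1&\varepsilon\\\varepsilon&1\end{pmatrix},\qquad\Omega^{(k)}=\Omega_0=I+\varepsilon\sum_i(f_iw_i^\top+w_if_i^\top).$$
Then $\Omega_0Z_i=Z_iB$. For $S\subseteq\{1,\dots,L\}$ with $|S|=d$, define
$$\Delta_S=t\sum_{i\in S}(Z_0Z_i^\top+Z_iZ_0^\top),$$
$$\Omega_S=(I+\Delta_S)\Omega_0=\Omega_0+t\sum_{i\in S}(Z_0BZ_i^\top+Z_iBZ_0^\top).$$

The matrix $\Omega_S$ is symmetric and has at most $(d+1)(m+1)\le s$ nonzero entries per column. Its divergence matrix is $\Delta_S$, and $\|\Delta_S\|_\diamond\le dt\le h/2$. Also $\|\Omega_S-\Omega_0\|_F\le Ct\sqrt d\le\varepsilon$. So each model lies in $\mathbb G(s,h)$, and the pairwise Kullback–Leibler divergences are at most $Cndt^2\le Cc_0^2d\log p$.

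Since $L/d\ge c\sqrt p$, the Varshamov–Gilbert bound gives $\exp(cd\log p)$ sets with pairwise $|S\triangle S'|\ge d/2$. The column of $\Omega_S-\Omega_0$ at the center of star 0 is $t\sum_{i\in S}(f_i+\varepsilon w_i)$. Hence
$$\|\Omega_S-\Omega_{S'}\|_{L_1}\ge\varepsilon t\sqrt m\,d/2\asymp\delta\sqrt{sd}\asymp\sqrt{sh\delta}\wedge s\lambda.$$
Fano's inequality gives this term. The auxiliary laws are the same throughout the family, so knowing them does not help.

For the term $s\mu$, use the same matrices with $d=\lfloor s/4\rfloor$, $m=1$ and $t=c_0\mu$, and set $\Omega^{(k)}=\Omega_S$. The divergences are at most $C(n+N)dt^2\le Cc_0^2d\log p$, and the separation is of order $s\mu$. $\square$
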